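# Backward Stability of All Iterations of a Safeguarded Facial Reduction for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, facial reduction, backward error, Slater condition, preprocessing.

**AMS subject classifications:** 90C22, 90C46, 65G50, 65K05

## Abstract

Facial reduction regularizes a semidefinite program, SDP, by restricting it to successively smaller faces of the cone. Cheung, Schurr and Wolkowicz proved that one iteration of their algorithm is backward stable. We treat all the iterations.

Plain repetition is unstable: on a feasible instance, a single residual of size $\delta$ can give a backward error of at least $\delta^{1/2^k}/4$ after $k$ iterations. We therefore add a safeguard. Given an SDP of order $n$, a tolerance $\eta$ and a radius $\rho$, the safeguarded algorithm either certifies that no feasible point has norm at most $\rho$, or all its iterations are exact for one nearby *feasible* SDP whose minimal face is the last face computed. The constraint map moves by at most $6\sqrt n\,\eta/\rho$ and the right-hand side by at most $13\sqrt n\,\eta$. The reduced problem has Slater margin $\eta$, and for this margin the order $\sqrt n\,\eta$ is optimal. The auxiliary problems must be solved to a duality gap of order $\eta^2$; nothing is assumed about the data. We also give a formula for the smallest backward error, in the operator norm, of an arbitrary sequence of reductions.

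## 1 Introduction

Our goal is a backward error analysis of the complete facial reduction process of Borwein and Wolkowicz [2] for

$$
\text{(P)}\qquad \sup_y\{b^Ty:\ Z(y):=C-\mathcal A^*y\succeq0\},\tag{1.1}
$$

where $b\in\mathbb R^m$, $C\in\mathbb S^n$ and $\mathcal A^*y=\sum_i y_iA_i$. Each iteration finds a matrix that exposes a smaller face of $\mathbb S^n_+$, and then restricts $y$ so that $Z(y)$ lies in the span of that face. Numerically, the exposing matrix, its rank and the restriction of $y$ are all approximate.

Cheung, Schurr and Wolkowicz [4, Theorem 4.9] showed that *one* iteration of their Algorithm 4.1, here called the *CSW iteration*, is exact for a nearby problem; see also [3]. They assume that (P) is feasible, that $\mathcal A$ is onto, and that a separation condition [4, (4.15)] holds. Their bound involves the square root of the auxiliary residual, the smallest retained eigenvalue of the exposing matrix, the conditioning of the data, and the norm of a least squares shift. It does not assert that the nearby problem is feasible, so it cannot simply be applied again. Hu and Xu [6] record the stability of the later iterations as an open question, and give it as a reason for performing only one. The Hölder bounds of Sturm [11], and the related work [8, 10], concern forward errors.

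We prove the following.

1. Plain repetition of the CSW iteration is unstable. It can turn a residual $\delta$ into a backward error $\delta^{1/2^k}/4$ (Theorem 5.1).
2. A safeguarded algorithm is stable over all its iterations, provided that its auxiliary problems are solved to a gap of order $\eta^2$ (Theorem 4.5, the main result). Unless it certifies that a prescribed ball has no feasible point, it returns the minimal face of a feasible problem at distance $O(\sqrt n\,\eta)$. The constants are absolute, and none of the above hypotheses of [4] is needed. The order is optimal for the Slater margin obtained (Proposition 5.2).
3. If a feasible point is known and is kept in every face, the backward error is linear in the residuals, with no requirement on a duality gap (Corollary 3.3).
4. Under a necessary dimension condition, the smallest backward error of $k$ iterations is the *maximum* of $k+1$ explicit norms (Theorem 3.4).

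As in [4], the errors that we treat come from the auxiliary problems, the rank decisions and the subspace intersections. We do not analyze rounding inside the eigenvalue and singular value decompositions.

### 1.1 Outline

Section 2 defines inexact runs of facial reduction, and Section 3 determines their backward error. Section 4 presents the safeguarded algorithm and the main theorem. The lower bounds are in Section 5, and open questions are in Section 6.

### 1.2 Preliminary definitions

The space $\mathbb S^n$ carries the trace inner product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the induced norm of a linear map. The orthogonal projection onto a subspace $\mathcal L$ is $\Pi_{\mathcal L}$, and $\mathcal L\ominus\mathcal L':=\mathcal L\cap\mathcal L'^\perp$. For $K\in\mathbb S^n$, we write $K=K_+-K_-$ with $K_\pm\succeq0$ and $K_+K_-=0$.

The *minimal face* of (P) is the smallest face of $\mathbb S^n_+$ containing all feasible slacks. Given other data $(\tilde{\mathcal A},\tilde C)$, we set $\tilde Z(y):=\tilde C-\tilde{\mathcal A}^*y$ and denote the corresponding problem by $(\tilde{\rm P})$. The vector $b$ is never perturbed.

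## 2 Framework for Inexact Facial Reduction

We record all iterations in the original coordinates.

**Definition 2.1.** A *run* of length $k$ consists of matrices $D_1,\dots,D_k\in\mathbb S^n$ and nonempty affine sets $\mathbb R^m=\mathcal M_0\supseteq\dots\supseteq\mathcal M_k$ such that, with $V_0:=\mathbb R^n$ and $V_j:=V_{j-1}\cap\ker D_j$,
$$
D_j\succeq0,\qquad \|D_j\|=1,\qquad \operatorname{range}D_j\subseteq V_{j-1}.
$$

Let $\mathcal L_j$ be the subspace parallel to $\mathcal M_j$. Let $n_j:=\dim V_j$ and $r_j:=\operatorname{rank}D_j=n_{j-1}-n_j$, and let the columns of $Q_j$ be an orthonormal basis of $V_j$. Define
$$
\mathcal S_j:=Q_j\mathbb S^{n_j}Q_j^T,\qquad \mathcal W_j:=\mathcal S_{j-1}\ominus\mathcal S_j,\qquad \mathcal U_j:=\mathcal W_j\cap\{D_j\}^\perp .
$$
The $j$-th face is $\mathcal S_j\cap\mathbb S^n_+$. Since $D_j\in\mathcal W_j$, we have the orthogonal decompositions
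$$
\mathbb S^n=\mathcal W_1\oplus\dots\oplus\mathcal W_k\oplus\mathcal S_k,\qquad \mathcal W_j=\operatorname{span}\{D_j\}\oplus\,\mathcal U_j.\tag{2.1}
$$
The $j$-th *reduced problem* is formed from the given data:
$$
({\rm P}_j)\qquad \sup\{b^Ty:\ y\in\mathcal M_j,\ Q_j^TZ(y)Q_j\succeq0\}.
$$
If $n_j=0$, its matrix constraint is void and we regard the Slater condition as satisfied.

Repeated CSW iterations produce a run. In the notation of [4], $D_j$ is the normalized truncation $PD_+P^T$, and $\mathcal M_j$ is $y_Q+\operatorname{range}\mathcal P$.

**Definition 2.2.** The data $(\tilde{\mathcal A},\tilde C)$ *explain* a run if

- **(E1)** $\langle D_j,\tilde Z(y)\rangle=0$ for all $y\in\mathcal M_{j-1}$ and $j=1,\dots,k$;
- **(E2)** $\mathcal M_j=\{y\in\mathcal M_{j-1}:\tilde Z(y)\in\mathcal S_j\}$ for $j=1,\dots,k$;
- **(E3)** $Q_k^T\tilde Z(y)Q_k=Q_k^TZ(y)Q_k$ for all $y\in\mathcal M_k$.

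Thus, for $(\tilde{\rm P})$, each $D_j$ solves the auxiliary problem of [4] with value zero, each subspace intersection is exact, and the final output is $({\rm P}_k)$. For $k=1$ this is the notion used in [4, Theorem 4.9].

**Lemma 2.3.** *If $(\tilde{\mathcal A},\tilde C)$ explain a run, then $(\tilde{\rm P})$ and $({\rm P}_k)$ have the same feasible set. If $({\rm P}_k)$ also satisfies the Slater condition, then the minimal face of $(\tilde{\rm P})$ is $\mathcal S_k\cap\mathbb S^n_+$.*

*Proof.* Let $\tilde Z(y)\succeq0$ and $y\in\mathcal M_{j-1}$. Then $\tilde Z(y)\in\mathcal S_{j-1}$ by (E2), and $D_j\tilde Z(y)=0$ by (E1). Hence $\tilde Z(y)\in\mathcal S_j$, so $y\in\mathcal M_j$. By induction, all feasible points lie in $\mathcal M_k$. On that set, (E2) and (E3) give $\tilde Z(y)=Q_k\big(Q_k^TZ(y)Q_k\big)Q_k^T$. Both claims follow. ∎

## 3 Theory

### 3.1 One nearby problem for all iterations

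Fix a run and points $y_j\in\mathcal M_j$, $j=1,\dots,k$. Put $\mathcal B_j:=\Pi_{\mathcal U_j}\mathcal A^*$, and define the residuals
$$
\delta_j:=\|\Pi_{\mathcal L_{j-1}}\mathcal A(D_j)\|,\qquad \tau_j:=\|\mathcal B_j\Pi_{\mathcal L_j}\|_2,\qquad \gamma_j:=\|\Pi_{\mathcal W_j}Z(y_j)\|.\tag{3.1}
$$
Each can be corrected inside $\mathcal W_j$, so different iterations do not interfere. The same principle underlies the staircase algorithm for matrix pencils [13].

**Theorem 3.1.** *Suppose that $\mathcal B_j$ is one-one on $\mathcal L_{j-1}\ominus\mathcal L_j$ for every $j$. Then the run is explained by data satisfying*
$$
\|\tilde{\mathcal A}-\mathcal A\|_2^2\le\sum_{j=1}^k(\delta_j^2+\tau_j^2),\qquad
\|\tilde C-C\|^2\le\sum_{j=1}^k\Big(\gamma_j+\|y_j\|\sqrt{\delta_j^2+\tau_j^2}\Big)^2.\tag{3.2}
$$

*Proof.* Define $\mathcal E_j:\mathbb R^m\to\mathcal W_j$ by
$$
\mathcal E_jv:=\langle D_j,\mathcal A^*\Pi_{\mathcal L_{j-1}}v\rangle D_j+\mathcal B_j\Pi_{\mathcal L_j}v .
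$$
The two terms are orthogonal, so $\|\mathcal E_j\|_2^2\le\delta_j^2+\tau_j^2$. Set
$$
\tilde{\mathcal A}^*:=\mathcal A^*-\sum_j\mathcal E_j,\qquad \tilde C:=C-\sum_j\big(\Pi_{\mathcal W_j}Z(y_j)+\mathcal E_jy_j\big).
$$
The $j$-th corrections take values in $\mathcal W_j$. Hence (2.1) gives (3.2) and (E3).

Let $y\in\mathcal M_{j-1}$ and $v:=y-y_j\in\mathcal L_{j-1}$. Then
$$
\Pi_{\mathcal W_j}\tilde Z(y)=-\Pi_{\mathcal W_j}\mathcal A^*v+\mathcal E_jv=-\mathcal B_j(v-\Pi_{\mathcal L_j}v).\tag{3.3}
$$
The right side lies in $\mathcal U_j$, which proves (E1). By hypothesis it vanishes if, and only if, $v\in\mathcal L_j$, i.e., $y\in\mathcal M_j$. By induction on $j$ we have $\tilde Z(y)\in\mathcal S_{j-1}$. So $\tilde Z(y)\in\mathcal S_j$ exactly when (3.3) vanishes. This is (E2). ∎

**Remark 3.2.** For $k=1$ and $\tau_1=0$, this is the perturbation used in [4], and their condition (4.15) serves to guarantee the injectivity. We can instead enforce the injectivity at no cost. Given $\tau\ge0$, use the following rule:
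$$
\mathcal L_j:=\text{the sum of the eigenspaces of }\big(\mathcal B_j|_{\mathcal L_{j-1}}\big)^*\big(\mathcal B_j|_{\mathcal L_{j-1}}\big)\text{ for eigenvalues}\le\tau^2.\tag{3.4}
$$
Then $\tau_j\le\tau$, and $\mathcal B_j$ is one-one on $\mathcal L_{j-1}\ominus\mathcal L_j$. The essential difference from [4] is that the component along $D_j$ is removed *before* the subspaces are intersected.

**Corollary 3.3.** *Let $y^\circ$ be feasible for (P). Suppose that $Z(y^\circ)D_j=0$ and $\mathcal M_j=y^\circ+\mathcal L_j$ for all $j$, with $\mathcal L_j$ given by (3.4). Put $\varepsilon^2:=\sum_j(\delta_j^2+\tau^2)$. Then the run is explained by data for which $y^\circ$ is feasible and*
$$
\|\tilde{\mathcal A}-\mathcal A\|_2\le\varepsilon,\qquad\|\tilde C-C\|\le\varepsilon\|y^\circ\|.
$$

*Proof.* We have $Z(y^\circ)\in\mathcal S_j$ for all $j$, so the choice $y_j=y^\circ$ gives $\gamma_j=0$. Apply Theorem 3.1 and Lemma 2.3. ∎

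Every exact exposing matrix satisfies $Z(y^\circ)D_j=0$. Hu and Xu [6] use this restriction to shrink the auxiliary problem.

### 3.2 The smallest backward error

Let $\mathcal H(y,t):=tC-\mathcal A^*y$, and define $\tilde{\mathcal H}$ in the same way. The *backward error* of a run is
$$
\beta:=\inf\{\|\tilde{\mathcal H}-\mathcal H\|_2:\ (\tilde{\mathcal A},\tilde C)\text{ explain the run}\}.
$$
Consider the two decreasing chains of subspaces
$$
\hat{\mathcal M}_j:=\operatorname{span}\{(y,1):y\in\mathcal M_j\},\qquad \mathcal T_j:=\mathcal U_{j+1}\oplus\mathcal S_{j+1}\ \ (j<k),\qquad \mathcal T_k:=\mathcal S_k.
$$
We use Parrott's theorem [7] (see also [5]). For matrices of compatible sizes,
$$
\min_X\left\|\begin{bmatrix}E&F\\G&X\end{bmatrix}\right\|_2=\max\left\{\left\|\begin{bmatrix}E&F\end{bmatrix}\right\|_2,\ \left\|\begin{bmatrix}E\\G\end{bmatrix}\right\|_2\right\}.\tag{3.5}
$$
The induction below is the known derivation of Arveson's distance formula from (3.5); see [1, 9].

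**Theorem 3.4.** *A run is explained by some data if, and only if, $\dim\mathcal L_{j-1}-\dim\mathcal L_j\le\dim\mathcal U_j$ for all $j$. In that case*
$$
\beta=\max_{0\le j\le k}\big\|\Pi_{\mathcal T_j^\perp}\mathcal H\,\Pi_{\hat{\mathcal M}_j}\big\|_2 .\tag{3.6}
$$

*Proof.* Denote the maximum by $\omega$.

Suppose that $(\tilde{\mathcal A},\tilde C)$ explain the run. By (E1) and (E2), $\tilde{\mathcal H}\hat{\mathcal M}_j\subseteq\mathcal T_j$ for all $j$, so $\|\tilde{\mathcal H}-\mathcal H\|_2\ge\omega$. Moreover, the restriction of $\Pi_{\mathcal U_j}\tilde{\mathcal A}^*$ to $\mathcal L_{j-1}$ has kernel $\mathcal L_j$. This gives the dimension condition.

Conversely, assume the dimension condition. For $j=k,\dots,0$ we construct $R_j:\hat{\mathcal M}_j\to\mathbb S^n$, each extending the previous one, with
$$
\|R_j\|_2\le\omega,\qquad \Pi_{\mathcal T_j^\perp}R_j=\Pi_{\mathcal T_j^\perp}\mathcal H\ \text{ on }\hat{\mathcal M}_j.\tag{3.7}
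$$
Take $R_k:=\Pi_{\mathcal S_k^\perp}\mathcal H|_{\hat{\mathcal M}_k}$. Given $R_{j+1}$, split the domain of $R_j$ as $\hat{\mathcal M}_{j+1}\oplus(\hat{\mathcal M}_j\ominus\hat{\mathcal M}_{j+1})$, and split $\mathbb S^n$ as $\mathcal T_j^\perp\oplus\mathcal T_j$. The first block column must be $R_{j+1}$, and the first block row is prescribed by (3.7). They agree in their common block because $\mathcal T_j^\perp\subseteq\mathcal T_{j+1}^\perp$. Both have norm at most $\omega$, so (3.5) supplies the remaining block.

The map $\mathcal H':=\mathcal H-R_0$ sends each $\hat{\mathcal M}_j$ into $\mathcal T_j$, and it equals $\Pi_{\mathcal S_k}\mathcal H$ on $\hat{\mathcal M}_k$. It remains to obtain equality in (E2).

Choose isometries $J_j:\hat{\mathcal M}_{j-1}\ominus\hat{\mathcal M}_j\to\mathcal U_j$, extended by zero, and let $\mathcal H_s:=\mathcal H'+s\sum_jJ_j$. On $\hat{\mathcal M}_i$, the map $J_j$ vanishes if $j\le i$, and it takes values in $\mathcal T_i$ if $j>i$. Hence $\mathcal H_s$ retains both properties of $\mathcal H'$, which gives (E1) and (E3).

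The map $\Pi_{\mathcal U_j}\mathcal H_s$ vanishes on $\hat{\mathcal M}_j$. On $\hat{\mathcal M}_{j-1}\ominus\hat{\mathcal M}_j$ it equals $\Pi_{\mathcal U_j}\mathcal H'+sJ_j$. This is one-one for all but finitely many $s$, as we see by multiplying by $J_j^*$. For such $s$ and for $z\in\hat{\mathcal M}_{j-1}$, we have $\mathcal H_sz\in\mathcal S_j$ if, and only if, $z\in\hat{\mathcal M}_j$. Thus (E2) holds. Letting $s\to0$ gives $\beta\le\omega$. ∎

## 4 Facial Reduction

By Theorem 3.1, we must keep the residuals (3.1) small and the points $y_j$ bounded. The difficulty is $\gamma_j$. An inexact step can destroy feasibility, and the later residuals can then be large. We control feasibility with one potential that cannot decrease when the face shrinks.

Fix $\eta>0$ and $\rho>0$. Replacing $(\mathcal A,b)$ by $(\rho\mathcal A,\rho b)$ rescales $y$, so we describe the algorithm for $\rho=1$.

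### 4.1 A regularized auxiliary problem

Let $\lambda_j(y):=\lambda_{\min}(Q_j^TZ(y)Q_j)$, with $\lambda_j:=+\infty$ if $n_j=0$. Define
$$
f_j(y):=\lambda_j(y)-\tfrac\eta2\|y\|^2,\qquad g_j(D):=\max_{y\in\mathcal M_j}\big\{\langle D,Z(y)\rangle-\tfrac\eta2\|y\|^2\big\}.
$$
Since $V_j\subseteq V_{j-1}$,
$$
f_j\ge f_{j-1}.\tag{4.1}
$$
For $n_j>0$, let $\Delta_j:=\{D\in\mathcal S_j:D\succeq0,\ \operatorname{trace}D=1\}$. Our auxiliary pair is
$$
({\rm AP}_j)\qquad\max_{y\in\mathcal M_j}f_j(y)=\min_{D\in\Delta_j}g_j(D).
$$
Equality follows from the minimax theorem, because $\lambda_j(y)=\min_{D\in\Delta_j}\langle D,Z(y)\rangle$ and $\Delta_j$ is compact and convex. The left side is the problem of maximizing $\lambda-\frac\eta2\|y\|^2$ subject to $Q_j^TZ(y)Q_j\succeq\lambda I$. Both sides are strictly feasible: take $\lambda$ sufficiently negative, and take $D=Q_jQ_j^T/n_j$.

Maximizing the quadratic in $g_j$ gives, for $y\in\mathcal M_j$ and $D\in\Delta_j$,
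$$
g_j(D)-f_j(y)=\langle D,Z(y)-\lambda_j(y)I\rangle+\frac1{2\eta}\big\|\Pi_{\mathcal L_j}(\mathcal A(D)+\eta y)\big\|^2 .\tag{4.2}
$$
Both terms are nonnegative. We will ask that this gap be at most $\mu$, where
$$
a:=\|\mathcal A\|_2+5\sqrt n\,\eta,\qquad \mu:=\eta^2/a\le\eta/5.\tag{4.3}
$$

### 4.2 The safeguard

**Definition 4.1.** Step $j$ of a run, together with a point $y_j\in\mathcal M_j$, is *admissible* if

- **(S1)** $\delta_j\le5\eta\sqrt{r_j}$, $\ \tau_j\le\eta$, and $\mathcal B_j$ is one-one on $\mathcal L_{j-1}\ominus\mathcal L_j$;
- **(S2)** $\gamma_j\le2\eta\sqrt{r_j}$ and $\|y_j\|\le2$;
- **(S3)** $f_j(y_j)\ge-\eta$.

These conditions can be checked for a step found by any method. We now show that an admissible step is available until a good Slater point appears. The rank decision uses the natural residual from complementarity theory, e.g., [12], so it needs no gap in the spectrum.

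**Lemma 4.2.** *Let $X,Y\succeq0$, $K:=X-Y$ and $N:=X-K_+=Y-K_-$. Then $\|N\|^2\le\langle X,Y\rangle$.*

*Proof.* Since $\langle K_+,K_-\rangle=0$, we have $\langle N,K_+\rangle=\langle Y,K_+\rangle\ge0$ and $\langle N,K_-\rangle=\langle X,K_-\rangle\ge0$. Hence $\langle X,Y\rangle=\langle K_++N,K_-+N\rangle\ge\|N\|^2$. ∎

**Lemma 4.3.** *Suppose that $\hat y\in\mathcal M_{j-1}$ and $\hat D\in\Delta_{j-1}$ satisfy*
$$
g_{j-1}(\hat D)-f_{j-1}(\hat y)\le\mu,\qquad f_{j-1}(\hat y)\ge-\eta,\qquad\lambda:=\lambda_{j-1}(\hat y)\le\eta.
$$
*Let $X:=\Pi_{\mathcal S_{j-1}}\big(Z(\hat y)-\lambda I\big)$ and $K:=X-a\hat D$. Then $K_-\ne0$. Moreover, the step*
$$
D_j:=K_-/\|K_-\|,\qquad y_j:=\hat y,\qquad\mathcal M_j:=\hat y+\mathcal L_j,
$$
*with $\mathcal L_j$ given by (3.4) for $\tau=\eta$, is admissible.*

*Proof.* From $-\eta\le\lambda-\frac\eta2\|\hat y\|^2$ and $\lambda\le\eta$ we get
$$
|\lambda|\le\eta,\qquad\|\hat y\|\le2.
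$$
We have $X\succeq0$, and (4.2) gives
$$
\langle X,\hat D\rangle\le\mu,\qquad \|\Pi_{\mathcal L_{j-1}}\mathcal A(\hat D)\|\le\eta\|\hat y\|+\sqrt{2\eta\mu}\le3\eta .
$$
By Lemma 4.2, the matrix $N:=X-K_+=a\hat D-K_-$ satisfies $\|N\|\le\sqrt{a\mu}=\eta$. Therefore
$$
\operatorname{trace}K_-=a-\operatorname{trace}N\ge a-\sqrt n\,\eta\ge\tfrac45a .
$$
So $K_-\neq0$, and $\|K_-\|\ge4a/(5\sqrt{r_j})$. Since $K\in\mathcal S_{j-1}$, the range of $D_j$ lies in $V_{j-1}$. Also,
$$
\|\Pi_{\mathcal L_{j-1}}\mathcal A(K_-)\|\le3a\eta+\|\mathcal A\|_2\|N\|\le4a\eta .
$$
Dividing by $\|K_-\|$ gives $\delta_j\le5\eta\sqrt{r_j}$. The rest of (S1) follows from Remark 3.2.

Next,
$$
\Pi_{\mathcal S_{j-1}}Z(\hat y)=\lambda Q_{j-1}Q_{j-1}^T+K_++N .
$$
Here $K_+\in\mathcal S_j$. The $\mathcal W_j$-component of $Q_{j-1}Q_{j-1}^T$ is the orthogonal projector onto $\operatorname{range}D_j$, which has norm $\sqrt{r_j}$. Thus $\gamma_j\le|\lambda|\sqrt{r_j}+\|N\|\le2\eta\sqrt{r_j}$, and (S2) holds. Finally, (S3) follows from (4.1). ∎

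**Algorithm 4.4: Safeguarded facial reduction.** Input $\mathcal A,b,C,\eta$, and set $j:=0$.

1. If $n_j=0$, STOP and return $({\rm P}_j)$.
2. Find $\hat y\in\mathcal M_j$ and $\hat D\in\Delta_j$ with $g_j(\hat D)-f_j(\hat y)\le\mu$. If $j\ge1$ and $f_j(y_j)>f_j(\hat y)$, replace $\hat y$ by $y_j$.
3. If $j=0$ and $f_0(\hat y)<-\eta$, STOP; the unit ball contains no feasible point.
4. If $\lambda_j(\hat y)>\eta$, STOP and return $({\rm P}_j)$ and $\hat y$.
5. Perform any admissible step $j+1$. If none is at hand, use Lemma 4.3. Increase $j$ by one and go to line 1.

### 4.3 Backward stability of all iterations

**Theorem 4.5.** *Let $\mathcal A,b,C$ be arbitrary, and let $\eta,\rho>0$. Apply Algorithm 4.4 after scaling by $\rho$, with any choices in lines 2 and 5. It stops after $k\le n$ steps.*

*If it stops in line 3, then (P) has no feasible point of norm at most $\rho$. Otherwise, there exist data with*
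$$
\|\tilde{\mathcal A}-\mathcal A\|_2\le\frac{6\eta}{\rho}\sqrt{n-n_k},\qquad\|\tilde C-C\|\le13\,\eta\sqrt{n-n_k},\tag{4.4}
$$
*for which the following hold.*

1. *The data $(\tilde{\mathcal A},\tilde C)$ explain the whole run.*
2. *The problem $(\tilde{\rm P})$ is feasible. It has the same feasible set, optimal value and optimal solutions as $({\rm P}_k)$, and its minimal face is $\mathcal S_k\cap\mathbb S^n_+$.*
3. *If $n_k>0$, then the returned point $\hat y\in\mathcal M_k$ satisfies*
$$
Q_k^TZ(\hat y)Q_k\succeq\eta\max\Big\{1,\frac{\|\hat y\|}{2\rho}\Big\}I.\tag{4.5}
$$

*Proof.* We may take $\rho=1$. The replacement in line 2 can only decrease the gap. Whenever line 4 is reached, we have $f_j(\hat y)\ge-\eta$. This follows from line 3 if $j=0$, and from (S3) and line 2 if $j\ge1$. So Lemma 4.3 applies whenever line 5 is reached. Each step decreases $n_j$, and hence $k\le n$.

If the algorithm stops in line 3, then $\max f_0\le f_0(\hat y)+\mu<-\eta/2$. But a feasible $y$ with $\|y\|\le1$ would have $f_0(y)\ge-\eta/2$. So there is no such point.

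Suppose that it stops elsewhere. By (S1), Theorem 3.1 applies, which gives Item 1. By (S1) and (S2),
$$
\delta_j^2+\tau_j^2\le26\,\eta^2r_j,\qquad \gamma_j+\|y_j\|\sqrt{\delta_j^2+\tau_j^2}\le(2+2\sqrt{26})\,\eta\sqrt{r_j}.
$$
Since $\sum_jr_j=n-n_k$, the bounds (3.2) imply (4.4).

If $n_k>0$, then $\lambda_k(\hat y)>\eta$ by line 4. If in addition $t:=\|\hat y\|\ge2$, then $f_k(\hat y)\ge-\eta$ gives $\lambda_k(\hat y)\ge\eta(t^2/2-1)\ge\eta t/2$. This proves Item 3.

Thus $({\rm P}_k)$ satisfies the Slater condition, trivially so if $n_k=0$. Item 2 now follows from Lemma 2.3. ∎

**Remark 4.6.**

1. The safeguard accepts exact facial reduction. Suppose that $y^\circ$ is feasible with $\|y^\circ\|\le1$, and that the given data explain the run. Then every step is admissible with $y_j=y^\circ$, since $\delta_j=\tau_j=\gamma_j=0$, the kernel of $\mathcal B_j|_{\mathcal L_{j-1}}$ is $\mathcal L_j$, and $f_j(y^\circ)\ge-\eta/2$.
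2. In terms of the solver gap, (4.4) is $O(\sqrt{na\mu})$ for $\rho=1$. Thus the exponent $1/2$ in the one-step bound of [4] holds for any number of steps. No eigenvalue of $D_j$, and no smallest singular value of the data, enters the bound.
3. Errors made in solving $({\rm P}_k)$ can be included. Adding an affine function $Q_k\Phi(y)Q_k^T$ to $\tilde Z(y)$ does not affect (E1) or (E2), and it adds $\Phi(y)$ to the final reduced slack. So an exact solution of a perturbed $({\rm P}_k)$ is an exact solution of a correspondingly perturbed $(\tilde{\rm P})$.

The theorem carries over to the equality form used in [6], and no condition number is introduced.

**Corollary 4.7.** *Suppose that $\{X\succeq0:\mathcal G(X)=h\}$ contains a matrix of norm at most $\rho$, and that $\varepsilon:=6\sqrt n\,\eta/\rho<1$. Let $C$ be the minimum norm solution of $\mathcal G(X)=h$, and let $\mathcal A^*$ be an isometry onto $\ker\mathcal G$. Then the face returned by Algorithm 4.4 is the minimal face of a nonempty set $\{X\succeq0:\tilde{\mathcal G}(X)=\tilde h\}$ with*
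$$
\|\tilde{\mathcal G}-\mathcal G\|_2\le\frac{\varepsilon}{1-\varepsilon}\|\mathcal G\|_2,\qquad\|\tilde h-h\|\le\frac{13\sqrt n\,\eta}{1-\varepsilon}\|\mathcal G\|_2 .
$$

*Proof.* We have $\mathcal A(C)=0$, so $\|y\|\le\|Z(y)\|$, and the algorithm does not stop in line 3. Take $(\tilde{\mathcal A},\tilde C)$ from Theorem 4.5. Let $T:=I+(\tilde{\mathcal A}^*-\mathcal A^*)\mathcal A$. Then $\|T-I\|_2\le\varepsilon$, $\ T\mathcal A^*=\tilde{\mathcal A}^*$ and $TC=C$.

Set $\tilde{\mathcal G}:=\mathcal GT^{-1}$ and $\tilde h:=\tilde{\mathcal G}(\tilde C)$. The solution set of $\tilde{\mathcal G}(X)=\tilde h$ is $\tilde C+\operatorname{range}\tilde{\mathcal A}^*$, and $\tilde h-h=\tilde{\mathcal G}(\tilde C-C)$. The bounds follow from (4.4) and the Neumann series for $T^{-1}$. ∎

## 5 Worst Case Instances

### 5.1 Instability without the safeguard

The following instance adapts Sturm's example [11]; compare [4, Section 5.1]. Let $k\ge2$, $0<\delta<1$ and $c:=\frac14\delta^{1/2^k}$. The variable is $y=(u_0,\dots,u_{k-1})$, and rows and columns are indexed by $0,\dots,k$. We maximize $-u_0$ subject to
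$$
Z(y)=\begin{bmatrix}
u_0&u_1&u_2&\cdots&u_{k-1}&c\\
u_1&\delta\\
u_2&&u_1\\
\vdots&&&\ddots\\
u_{k-1}&&&&u_{k-2}\\
c&&&&&u_{k-1}
\end{bmatrix}\succeq0.\tag{5.1}
$$
That is, $Z_{11}=\delta$ and $Z_{ii}=u_{i-1}$ for $2\le i\le k$, and the blank entries are zero.

**Theorem 5.1.** *Problem (5.1) has a strictly feasible point of norm less than $2$, and the singular values of $\mathcal A$ lie in $[1,\sqrt3]$. There is a sequence of $k$ CSW iterations with the following properties.*

1. *The first accepts a unit exposing matrix with residual $\delta$. Each later one uses the exact solution of its auxiliary problem, which is unique up to scaling.*
2. *All rank decisions, subspace intersections and least squares solutions are exact, and all shifts $y_Q$ are zero.*
3. *The reduced problem has the unique optimal solution $y=0$. Any data for which this point is even feasible satisfy $\|\tilde C-C\|\ge\frac14\delta^{1/2^k}$.*

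*In particular, Item 3 applies to all data that explain the run.*

*Proof.* The coefficient matrices are
$$
A_0=-e_0e_0^T,\qquad A_i=-(e_0e_i^T+e_ie_0^T+e_{i+1}e_{i+1}^T)\quad(1\le i<k),
$$
and $C=\delta e_1e_1^T+c(e_0e_k^T+e_ke_0^T)$. They are mutually orthogonal, and each $A_i$ has norm $1$ or $\sqrt3$. This gives the claim on the singular values.

Let $p_i:=2^{-(k-i+2)}\delta^{1/2^i}$ for $0\le i\le k$. Then $p_0\le\delta$, $\ p_k=c$, and $p_i^2/p_{i-1}=2^{-(k-i+1)}$. Take $u_0=1$ and $u_i=p_i$ for $1\le i<k$. This point has norm less than $2$. The Schur complement of the diagonal block in (5.1) is at least $1-\sum_{i=1}^k2^{-(k-i+1)}>0$, so the point is strictly feasible.

We show by induction that iteration $j$ starts with the rows $0,j,\dots,k$, the free variables $u_0,u_j,\dots,u_{k-1}$, and $u_1=\dots=u_{j-1}=0$.

Let $D\succeq0$ be orthogonal to the current coefficient matrices. Then $D_{00}=0$, so row $0$ of $D$ vanishes. Hence $D_{i+1,i+1}=-2D_{0i}=0$ for $j\le i<k$, and $D$ is a multiple of $D_j:=e_je_j^T$. The inner product of $D_j$ with the current constant term is $\delta$ for $j=1$, and $0$ for $j\ge2$. This is Item 1.

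The iteration now deletes row and column $j$. For $j<k$, the only free variable in that row is $u_j$, so the subspace intersection and the least squares problem set $u_j=0$. For $j=k$, the row contains no free variable. The intersection always contains $A_0$, so the iteration does not stop early. The remaining constant term is orthogonal to the remaining coefficient matrices, so the minimum norm least squares solution has $y_Q=0$. This completes the induction and proves Item 2.

The final problem is $\sup\{-u_0:u_0\ge0,\ u_1=\dots=u_{k-1}=0\}$, with solution $y=0$. If $0$ is feasible for $(\tilde{\rm P})$, then $\tilde C\succeq0$. Since $C$ has the eigenvalue $-c$, we get $\|\tilde C-C\|\ge c$. The last statement follows from Lemma 2.3. ∎

Thus the exponent $1/2$ fails already for two iterations, and no positive exponent works for all $k$. For $\delta=10^{-16}$ and matrices of order $7$, the backward error exceeds $0.14$.

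The damage is done in the first step. After it, $Z_{22}=0$, which forces the entries $Z_{02},\dots,Z_{0k}$ to vanish in turn. As $c>0$, the reduced problem is infeasible. Stopping later at a large least squares residual would therefore declare a strictly feasible problem infeasible. In contrast, Theorem 4.5 with $\rho=2$ and $\eta=\delta$ gives a feasible problem at distance $O(\sqrt n\,\delta)$.

### 5.2 Optimality of the bound

Theorem 4.5 provides a feasible slack of $(\tilde{\rm P})$ whose nonzero eigenvalues are all at least $\eta$. No method can guarantee this with a perturbation of smaller order.

**Proposition 5.2.** *Let $n\ge3$, $m=1$ and $Z(y)=\operatorname{Diag}(1-y,\,1+y,\,\eta/2,\dots,\eta/2)$, so that $y=0$ is feasible. Suppose that, for some $y$, all eigenvalues of $\tilde Z(y)$ lie in $\{0\}\cup[\eta,\infty)$. Then*
$$
\|\tilde C-C\|+2\|\tilde{\mathcal A}-\mathcal A\|_2\ge\min\big\{1,\ \tfrac\eta2\sqrt{n-2}\big\}.
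$$

*Proof.* Call the left side $\theta$, and suppose that $\theta<1$. We have $\|\tilde Z(y)-Z(y)\|\le\theta\max\{1,|y|/2\}$. If $|y|>2$, then $\lambda_{\min}(Z(y))\le1-|y|<-|y|/2$, which contradicts $\tilde Z(y)\succeq0$. Hence $\|\tilde Z(y)-Z(y)\|\le\theta$.

The matrix $Z(y)$ has $n-2$ eigenvalues equal to $\eta/2$. Each is at distance at least $\eta/2$ from the spectrum of $\tilde Z(y)$. The Hoffman–Wielandt inequality gives $\theta\ge\frac\eta2\sqrt{n-2}$. ∎

## 6 Conclusions and future work

The one-step guarantee of [4] does not survive plain repetition, because an inexact step can make the reduced problem infeasible. With the safeguard, and with auxiliary problems solved to the gap (4.3), all iterations are exact for a single feasible problem, unless the algorithm certifies that the prescribed ball has no feasible point. The distance to that problem has the optimal order $\sqrt n\,\eta$.

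These are backward statements. The minimal face is discontinuous in the data, and the computed face may differ from that of (P). Also, as in [4, Theorem 4.9], we do not claim that the exposing matrices have maximal rank for the nearby problem.

Two questions remain. Can the margin (4.5) be obtained from auxiliary problems solved only to a gap of order $\eta$? Can the perturbation be made to respect a given sparsity pattern?
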